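# Functional Regression with Nonstationary Densities Observed through Samples: Optimal Rates and the Role of Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a cointegrating regression can be estimated when the regressor is the centered log-ratio transform of a density and each of $T$ densities is seen only through $n$ draws. Existing theory treats the error of density estimation as stationary and obtains the super-consistent rate $T$. We show that this rate requires $\log n$ to be at least of order $\sqrt T$. With $d$ stochastic trends, the sample is worth only $N$ curves, where $N$ is of the order of the time a $d$-dimensional random walk spends within distance $L=\min\{\log(en),\sqrt T\}$ of the origin. For $n\ge T$, the minimax error for the nonstationary subspace and the long-run slope is of exact order $1/(L\sqrt N)$, and that for the whole slope is the usual nonparametric rate with $N$ in place of $T$. Weighted estimators attain these rates without knowledge of $d$. When $n$ is fixed and the response carries all the trends, consistent estimation of the long-run parameters is possible if and only if $d\le2$.

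**Keywords:** Density-valued time series, cointegration, measurement errors, minimax rates, recurrence.

## 1 Introduction

Many economic and climate variables are best described by a cross-sectional distribution that changes persistently over time. Chang et al. (2016) proposed modeling such data as functional time series with stochastic trends. Beare (2017) pointed out that a density cannot itself contain a stochastic trend, and Seo and Beare (2019) resolved the difficulty by placing the trends in the centered log-ratio (CLR) transform. This made the theory of cointegration in Hilbert space (Beare et al., 2017; Nielsen et al., 2023; Seo, 2024) available for densities.

Densities, however, are never observed. Nam and Seo (2025) address this by allowing a stationary additive error in each transformed curve. They construct autocovariance-based estimators, prove that the nonstationary subspace and the long-run slope are estimated at rate $T$, and apply the method to temperature densities. Nam and Seo (2026) obtain the same rate for a density-valued response, again absorbing the error of density estimation into a stationary disturbance. These results leave a basic question open. If the error arises from $n$ draws per period, what can be learned about the long-run relationship, and how large must $n$ be?

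We answer this question by working with the draws themselves. An integrated log-density has a range of order $\sqrt t$ at date $t$, whereas $n$ draws reveal only the part that lies within about $\log n$ of its maximum. Some regions of the support are therefore sampled only when the vector of trends is close to the origin. The information in the data is an occupation time of a random walk, and it depends sharply on the number $d$ of trends.

More specifically, we obtain matching upper and lower bounds for all three parameters studied by Nam and Seo (2025): the nonstationary subspace, the long-run slope and the whole slope. When $n=T^\gamma$ for a fixed $\gamma\ge1$, however large, the orders are as follows.

| Number of trends | Effective number of curves | Minimax error of the long-run parameters |
|---|---|---|
| $d=1$ | $\sqrt T\log T$ | $T^{-1/4}(\log T)^{-3/2}$ |
| $d=2$ | $(\log T)^3$ | $(\log T)^{-5/2}$ |
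| $d\ge3$ | $(\log T)^2$ | $(\log T)^{-2}$ |

An error of order $T^{-1}$ is attainable if and only if $n$ is at least exponential in $\sqrt T$. The lower bound holds locally around every trend space that satisfies a simple geometric condition, and it remains true if the trends are observed. For fixed $n$, the boundary between consistency and inconsistency is the boundary between recurrence and transience. We also show that functional principal component analysis (FPCA) of transformed kernel estimates can be inconsistent at every lag. Finally, polynomially many draws suffice for rate $T$ if the trends are placed in the log quantile density instead.

The closest earlier phenomenon is found in nonstationary binary choice. Park and Phillips (2000) show that information accrues when an observed scalar index is near zero, which gives the rates $T^{1/4}$ and $T^{3/4}$. Kong et al. (2025) extend this to binary panels with latent integrated factors. Each outcome in those parametric models depends on one recurrent index, so the rates are polynomial for any number of trends. Here all $d$ trends must be small together, and both the curves and the law of their stationary part are unknown. To our knowledge, no minimax theory for this sampling problem has been available.

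Section 2 fixes notation and Section 3 describes the model. Section 4 presents the estimators and the main results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H$ be the subspace of $L^2[0,1]$ of functions that integrate to zero, and let $\mathcal H_y$ be a nonzero separable Hilbert space. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in both spaces, $|\cdot|$ for the Euclidean norm, and $x\otimes y=\langle x,\cdot\rangle y$. If $x\in\mathcal H$ has Lipschitz constant $|x|_{\rm Lip}$ and $\operatorname{osc}(x)=\max x-\min x$, then
$$\|x\|\le\|x\|_\infty\le\operatorname{osc}(x)\le|x|_{\rm Lip}.$$

The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$, and $A^\dagger$ is the Moore–Penrose inverse. For a nonnegative compact operator $A$, $\lambda_j[A]$ is its $j$th largest eigenvalue and $\Pi_j[A]$ is the projection onto the corresponding eigenvector. Stochastic orders of operators refer to $\|\cdot\|_{\rm op}$. We write $X\asymp_p b$ if $X/b$ and $b/X$ are both $O_p(1)$. The letters $c$ and $C$ denote positive constants that may change between occurrences and never depend on $n$ or $T$.

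### 2.2 Cointegrated density-valued time series

For a positive function $p$, let $\operatorname{clr}(p)=\log p-\int_0^1\log p$ (Egozcue et al., 2006). We consider densities $p_t$ whose transforms $x_t=\operatorname{clr}(p_t)$ have the usual permanent–transitory decomposition:
$$p_t=\frac{e^{x_t}}{\int_0^1e^{x_t}},\qquad x_t=\Phi S_t+\eta_t,\qquad S_t=\sum_{s=1}^t\varepsilon_s. \tag{1}$$
Here $S_t$ is a random walk in $\mathbb R^d$, the linear map $\Phi:\mathbb R^d\to\mathcal H$ is injective, and $\eta_t$ is stationary. The nonstationary subspace is $\mathcal H^N=\operatorname{ran}\Phi$, and $\mathcal H^S$ is its orthogonal complement. The corresponding orthogonal projections are $P^N$ and $P^S$.

## 3 Proposed model

The response satisfies
$$y_t=f(x_t)+u_t, \tag{2}$$
where $f:\mathcal H\to\mathcal H_y$ is bounded and linear. The long-run and short-run slopes are $f^N=fP^N$ and $f^S=fP^S$.

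The data are $\{y_t,X_{t,1},\dots,X_{t,n}\}_{t=1}^T$. The draw $X_{t,i}$ is the quantile function of $p_t$ evaluated at $U_{t,i}$, where the $U_{t,i}$ are iid uniform and independent of all other variables. Thus, given the latent process, the draws are independent and $X_{t,i}$ has density $p_t$.

Let $\{\omega_t\}_{t\in\mathbb Z}$ be iid and let $\mathcal F_t=\sigma(\omega_s:s\le t)$. For a variable $Y_t$, let $Y_t^{[j]}$ be its value when $\omega_{t-j}$ is replaced by an independent copy, as in Wu (2005). Fix $\rho\in(0,1)$ and a mean-zero, sub-Gaussian law $G$ on $\mathbb R^d$ with a bounded density. Fix also a constant $M\ge1$ that is sufficiently large in terms of $d$.

**Assumption 1.**

(a) $\varepsilon_t=\varepsilon(\omega_t)$ has law $G$.

(b) $\|\Phi z\|\ge|z|$ and $|\Phi z|_{\rm Lip}\le M|z|$ for all $z\in\mathbb R^d$, and $\|f\|_{\rm op}\le M$.

(c) $v_t=(\eta_t,u_t)=v(\omega_t,\omega_{t-1},\dots)$ has mean zero, and
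$$\mathbb E\exp\{(|\eta_t|_{\rm Lip}+\|u_t\|)^2/M^2\}\le2,\qquad \|v_t-v_t^{[j]}\|_{L^2}\le M\rho^j\quad(j\ge0).$$

The next assumption is used only for the whole slope. Let $\Gamma=\mathbb E[P^S\eta_t\otimes P^S\eta_t]$ and fix $a\ge3$.

**Assumption 2.**

(a) $\mathbb E[u_t\mid\mathcal F_{t-1},x_t]=0$ and $\mathbb E[\|u_t\|^2\mid\mathcal F_{t-1},x_t]\le M^2$.

(b) $\lambda_j[\Gamma]\le Mj^{-a}$ for all $j$, and $f^S=f_0\Gamma^{1/2}$ with $\|f_0\|_{\rm HS}\le M$.

Let $\mathcal M$ be the class of models satisfying Assumption 1, and let $\mathcal M_a$ be the subclass that also satisfies Assumption 2.

Assumption 1 covers Gaussian linear processes with Lipschitz paths and geometrically decaying coefficients. It allows $\varepsilon_t$, $\eta_t$ and $u_t$ to be mutually correlated. In particular, an additional stationary measurement error $e_t$ can be accommodated by adding $e_t$ to $\eta_t$ and subtracting $f(e_t)$ from $u_t$. Assumption 2(b) consists of an eigenvalue condition and a source condition of the kind used for independent data (Caponnetto and De Vito, 2007; see also Hall and Horowitz, 2007).

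Our rates are expressed through
$$L=\min\{\log(en),\sqrt T\},\qquad N(R)=\sum_{t=1}^T\min\{1,(R/\sqrt t)^d\},\qquad N=N(L),\qquad r=\frac1{L\sqrt N}.$$
Direct summation gives
$$N\asymp\begin{cases}L\sqrt T,&d=1,\\ L^2\log(eT/L^2),&d=2,\\ L^2,&d\ge3.\end{cases} \tag{3}$$

## 4 Estimation and optimality

### 4.1 Weighted FPCA and the long-run slope

Divide $[0,1]$ into $m=\lceil n^{1/3}\rceil$ equal bins. Call date $t$ *complete* if every bin contains at least $n^{3/5}$ of its draws. For a complete date, let $\hat x_t$ be the CLR transform of the histogram and set
$$\hat w_t=\chi(\|\hat x_t\|/\ell),\qquad \chi(s)=\min\{1,(2-2s)_+\},\qquad \ell=L/(40M).$$
For all other dates, set $\hat x_t=0$ and $\hat w_t=0$. Define
$$\hat C=\sum_{t=1}^T\hat w_t\,\hat x_t\otimes\hat x_t,\qquad \hat C_y=\sum_{t=1}^T\hat w_t\,\hat x_t\otimes y_t.$$
The proposed estimators are
$$\hat d=\#\Big\{j:\lambda_j[\hat C]>L^{3/2}\sum_t\hat w_t\Big\},\qquad \hat P^N=\sum_{j\le\hat d}\Pi_j[\hat C],\qquad \hat f^N=\hat C_y\sum_{j\le\hat d}\lambda_j^{-1}[\hat C]\,\Pi_j[\hat C].$$

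**Theorem 4.1.** *Let $T\to\infty$ with $n\ge T$. Uniformly over $\mathcal M$, we have $\mathbb P(\hat d=d)\to1$ and*
$$\hat P^N-P^N=O_p(r),\qquad \hat f^N-f^N=O_p(r).$$

**Remark 4.1.** The retained trends have size only $L$. One might therefore expect correlation with $\eta_t$ and $u_t$, or the selection of dates, to cause a bias of order $L^{-2}$. This would dominate $r$ when $d\le2$. The bias does not arise because the weight is radial. The function $\chi(\|x\|/\ell)P^Nx$ is odd in $P^Nx$, so it integrates to zero against Lebesgue measure, which is the invariant measure of the walk. Wang and Phillips (2009) found a related absence of endogeneity bias in kernel regression on a scalar integrated variable. Lemma A.2 gives the quantitative statement needed here.

### 4.2 The whole slope

Let
$$\hat f=\hat C_y(\hat C+\tau I)^{-1},\qquad \tau=N^{(a+1)/(2a+1)}.$$
By Theorem 4.1, $d$ may be replaced by $\hat d$ when computing $\tau$.

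**Theorem 4.2.** *Let $T\to\infty$ with $n\ge T$. Uniformly over $\mathcal M_a$,*
$$\|\hat f-f\|_{\rm HS}=O_p\big(N^{-a/(4a+2)}\big).$$

### 4.3 Lower bounds

Call $s_0\in[0,1]$ a *hidden point* of $\mathcal H^N$ if no nonzero element of $\mathcal H^N$ attains its maximum at $s_0$. For a basis $\phi_1,\dots,\phi_d$, this means that the curve $s\mapsto(\phi_1(s),\dots,\phi_d(s))$ lies in the interior of its convex hull at $s_0$. When $d=1$ a hidden point always exists, since any zero of $\phi_1$ is one.

**Theorem 4.3.** *Suppose that Assumption 1(a)–(b) holds and that $\mathcal H^N$ has a hidden point. There is an interval $J$, depending only on $\Phi$, with the following property.*

*Let $\phi\in\mathcal H^N$ and $\psi\in\mathcal H^S$ be unit vectors, with $\psi$ Lipschitz and zero outside $J$. Suppose that $\eta_t=\eta_t^0+\xi_t\psi$, where $\|\eta^0_t\|_\infty$ and $|\xi_t|$ are bounded by a constant. Suppose also that the $\xi_t$ are iid with finite Fisher information for location, and are independent of $\{S_t,\eta_t^0,y_t\}_{t\ge1}$. Define a second model, with the same responses, by*
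$$x_t^\delta=(I+\delta\,\phi\otimes\psi)x_t,\qquad f_\delta=f(I-\delta\,\phi\otimes\psi).$$
*There are constants $C$ and $\delta_0>0$ such that, for all $n,T\ge1$ and $0<\delta\le\delta_0$, the laws of the data satisfy*
$$\operatorname{TV}(\mathbb P,\mathbb P_\delta)\le C\delta L\sqrt N. \tag{4}$$
*This remains true if $S_1,\dots,S_T$ are observed. The parameters of the two models satisfy*
$$\|P^N_\delta-P^N\|_{\rm op}\ge\delta/2,\qquad \|f_\delta^N-f^N\|_{\rm op}\ge\delta\|f(\phi)\|/2. \tag{5}$$

A suitable $\psi$ can always be chosen infinitely differentiable, because only $d+1$ linear constraints are imposed on a function supported in $J$. The condition on $\xi_t$ is met by adding an arbitrarily small independent measurement error along $\psi$ to any model with bounded $\eta_t$.

**Theorem 4.4.** *There is $c>0$ such that, for all $n,T\ge1$ and all estimators $\check P$ and $\check f$, each of*
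$$\sup_{\mathcal M}\mathbb P\big(\|\check P-P^N\|_{\rm op}\ge cr\big),\qquad \sup_{\mathcal M}\mathbb P\big(\|\check f-f^N\|_{\rm op}\ge cr\big),\qquad \sup_{\mathcal M_a}\mathbb P\big(\|\check f-f\|_{\rm op}\ge cN^{-a/(4a+2)}\big)$$
*is at least $1/8$.*

**Corollary 4.1.** *Let $\min\{n,T\}\to\infty$.*

*(i) If $d=1$, suppose that $n\ge T$. If $d=2$, suppose that $n\ge T^\gamma$ for some fixed $\gamma>0$. No restriction is needed if $d\ge3$. Then the minimax rate is $r$ for $P^N$ and $f^N$ over $\mathcal M$, and it is $N^{-a/(4a+2)}$ for $f$ over $\mathcal M_a$.*

*(ii) For every $d$, an error of $O_p(T^{-1})$ for $P^N$ or $f^N$ is attainable uniformly over $\mathcal M$ if and only if $\liminf(\log n)/\sqrt T>0$.*

**Remark 4.2.** Fix $\delta$ in Theorem 4.3 and let $\log n=o(\sqrt T)$. By Lemma B.2, the draws at date $T$ in the two models can be coupled to agree with probability tending to one. Yet $\|x_T^\delta-x_T\|\asymp_p\sqrt T$. Hence no method that reconstructs each curve from its own draws has stationary errors in both models. The measurement error condition of Nam and Seo (2025) cannot be secured by choosing a better density estimator.

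**Remark 4.3.** When $S_t$ is observed, (1) is a regression of a density on integrated predictors, as in Nam and Seo (2026). The coefficient in the second model is $\Phi_\delta=(I+\delta\phi\otimes\psi)\Phi$, and $\|\Phi_\delta-\Phi\|_{\rm op}\ge\delta$. So $r$ is also a lower bound for that problem. The lower bounds likewise persist if $y_t$ is itself a transformed density seen only through draws.

### 4.4 A fixed number of draws

Let $\mathcal M_b$ consist of the models in $\mathcal M$ for which $|\eta_t|_{\rm Lip}+\|u_t\|\le M$ almost surely and $f$ is injective on $\mathcal H^N$. The second condition says that the response carries all $d$ trends.

**Theorem 4.5.** *Fix $n\ge1$ and $d\le\dim\mathcal H_y$, and let $T\to\infty$. If $d\le2$, there are estimators of $P^N$ and $f^N$ that are consistent at every model in $\mathcal M_b$. If $d\ge3$, neither parameter has such an estimator.*

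Thus one draw per period suffices with one or two trends, while no fixed number suffices with three.

### 4.5 Plug-in estimators and the choice of transformation

Let $\tilde x_t$ be the CLR transform of a Gaussian kernel density estimate on $[0,1]$. Its bandwidth $h>0$ is common to all dates and otherwise arbitrary. For a fixed lag $\kappa\ge0$, let $\tilde C_\kappa=T^{-1}\sum_{t>\kappa}\tilde x_{t-\kappa}\otimes\tilde x_t$. Autocovariance-based FPCA takes the leading unit eigenvector $\tilde\phi$ of $\tilde C_\kappa^*\tilde C_\kappa$ as its first trend direction. Let $\mathcal Q$ be the space of polynomials in $\mathcal H$ of degree at most two.

**Proposition 4.1.** *Suppose that Assumption 1 holds and that $\Phi z$ has a unique maximizer for almost every $z$. If $T\to\infty$ with $\log n=o(\sqrt T)$, then $\operatorname{dist}(\tilde\phi,\mathcal Q)\to_p0$. In particular, the resulting estimator of $P^N$ is inconsistent whenever $\mathcal H^N\cap\mathcal Q=\{0\}$.*

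In the limit, the estimated trend reflects the shape of the kernel. The exponential requirement in Corollary 4.1, on the other hand, is specific to placing the trends in the log-density. It disappears under the log quantile density transform of Petersen and Müller (2016).

**Proposition 4.2.** *Keep Assumption 1, but suppose that $X_{t,i}=Q_t(U_{t,i})$ with $Q_t(s)=\int_0^se^{x_t}/\int_0^1e^{x_t}$. If $n\ge T^4$, then $P^N$ and $f^N$ can be estimated with error $O_p(T^{-1})$, uniformly over $\mathcal M$.*

The exponent four is only a convenient sufficient value.

## 5 Concluding remarks

When cointegrated log-densities are observed through samples, the relevant sample size is the time the trends spend within $\log n$ of the origin. This quantity determines the optimal rates for the nonstationary subspace, the long-run slope and the whole slope.

These are statements about orders of magnitude. Over a short horizon, or with small innovations, every density may be well sampled throughout its support. The results therefore do not imply that any particular empirical estimate is wrong.

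We have not determined the exact rate when $d=1$ and $n<T$, or when $d=2$ and $n$ grows more slowly than every power of $T$. Local rates at trend spaces without hidden points, such as $\mathcal Q$, also remain open. So do limit distributions for the proposed estimators and their extension to deterministic terms.

# Appendix

## A Mathematical preliminaries

### A.1 Occupation times

Let $q_t$ be the density of $S_t$, and let $q_*$ be the centered normal density with the covariance of $G$. For iid mean-zero steps with a bounded density and a finite third moment, the local limit theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.2) gives
$$\sup_z\big|t^{d/2}q_t(z)-q_*(z/\sqrt t)\big|\le Ct^{-1/2}. \tag{A.1}$$
Hence $q_t\le Ct^{-d/2}$ for all $t$, and $q_t\ge ct^{-d/2}$ on $\{|z|\le\sqrt t\}$ for large $t$. Writing $V(R)=\#\{1\le t\le T:|S_t|\le R\}$, we obtain
$$c\{N(R)-C\}\le\mathbb EV(R)\le CN(R). \tag{A.2}$$
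Clearly $N(\gamma R)\le\gamma^dN(R)$ for $\gamma\ge1$. For $1\le R\le\sqrt T$ and $0<\gamma\le1$, we also have
$$R^2/2\le N(R)\le2R\sqrt T,\qquad N(\gamma R)\le5\gamma N(R). \tag{A.3}$$
For the last inequality, the terms with $t\le R^2$ sum to at most $2\gamma R^2$, and the others sum to at most $\gamma N(R)$.

**Lemma A.1.** *If $R\to\infty$ and $R\le\sqrt T$, then*
$$V(R)\asymp_pN(R),\qquad \lambda_{\min}\Big(\sum_{t\le T:\,|S_t|\le R}S_tS_t'\Big)\asymp_pR^2N(R).$$

**Proof.** The upper bounds follow from (A.2). For the lower bounds we use standard renewal arguments.

Fix an integer $k\ge1$ and let $\pi=\mathbb P(V(R)<k)$. Starting from a point in the ball of radius $R/2$, $k$ further visits to that ball require the increment process to make $k$ visits to the ball of radius $R$. The strong Markov property gives $\mathbb P(V(R/2)\ge ik)\le(1-\pi)^i$ for all $i\ge0$. Thus $\mathbb EV(R/2)\le k/\pi$, and for large $R$,
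$$\mathbb P(V(R)<k)\le Ck/N(R). \tag{A.4}$$
This proves the first assertion.

Next fix a small $\delta>0$. For a unit vector $\theta$, the slab $\{|z|\le R,\ |\theta'z|\le2\delta R\}$ has volume at most $C\delta R^d$. From any starting point, its expected number of visits in $T$ steps is at most $CN(\delta^{1/d}R)\le C_0\delta^{1/d}N(R)$.

Let $k=\lceil2C_0\delta^{1/d}N(R)\rceil$ and $i=\lceil\delta^{-1/(2d)}\rceil$. By Markov's inequality and the strong Markov property, the slab receives at least $ik$ visits with probability at most $2^{-i}$. Take a union bound over a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points. Outside an event of probability $(3/\delta)^d2^{-i}$, every slab $\{|z|\le R,\ |\theta'z|\le\delta R\}$ then receives fewer than $ik$ visits.

For small $\delta$ and large $R$, (A.4) gives $V(R)\ge\delta^{1/(4d)}N(R)\ge2ik$ outside an event of probability $C\delta^{1/(4d)}$. Off both exceptional events, the smallest eigenvalue is at least $\frac12\delta^{2+1/(4d)}R^2N(R)$. Both exceptional probabilities tend to zero with $\delta$. $\square$

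### A.2 A cancellation lemma

**Lemma A.2.** *Let Assumption 1 hold. Let $L$ be any number with $\log T\le L\le\sqrt T$, and let $N=N(L)$. Suppose that a real function $g(z,v)$ and a Hilbert-valued function $b(v)$ satisfy the following.*

*(i) $|g|\le CL$, $g$ is $C$-Lipschitz in $(z,v)$, $g(z,v)=0$ for $|z|>L+\|v\|$, and $\int g(z,v)\,dz$ does not depend on $v$.*

*(ii) $\mathbb Eb(v_t)=0$, $\|b(0)\|\le C$, and $\|b(v)-b(v')\|\le C(1+\|v\|+\|v'\|)\|v-v'\|$.*

*Then $\sum_{t=1}^Tg(S_t,v_t)b(v_t)=O_p(L\sqrt N)$, uniformly over $\mathcal M$.*

**Proof.** *Step 1: finite memory.* Let $k=\lceil A\log T\rceil$ and $\bar v_t=\mathbb E[v_t\mid\omega_{t-k+1},\dots,\omega_t]$. Revealing the earlier innovations one at a time shows that $\|v_t-\bar v_t\|_{L^2}\le\sum_{j\ge k}M\rho^j$. Interpolating with the bounded sixth moments and taking the constant $A$ large, we get
$$\|v_t-\bar v_t\|_{L^4}\le CT^{-2},\qquad \|v_t-v_t^{[j]}\|_{L^4}\le C\rho^{j/4}.$$

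For $t\ge k$, let $E_t=\{\|\bar v_t\|+|S_t-S_{t-k}|\le A'L\}$. Since $k\le CL$ and $L\ge\log T$, the sub-Gaussian tails give, for a large constant $A'$,
$$\mathbb P(E_t^c)\le CT^{-8}. \tag{A.5}$$
The same bound holds with $v_t$ in place of $\bar v_t$.

Set $\bar b_t=1_{E_t}\{b(\bar v_t)-\mathbb E[b(\bar v_t)\mid E_t]\}$. This is a mean-zero function of the last $k$ innovations, with bounded fourth moment and $\|\bar b_t-b(v_t)\|_{L^2}\le CT^{-2}$. Consequently,
$$\theta_j:=\|\bar b_t-\bar b_t^{[j]}\|_{L^2}\le C(\rho^{j/4}+T^{-2}),\qquad \sum_{j<k}\theta_j\le C.$$

Let $Y_t=g(S_t,\bar v_t)\bar b_t$. Replacing the original sum by $\sum_{k<t\le T}Y_t$ changes it in $L^1$ by at most $CkL+CL/T\le CL^2$. By (A.3), this is at most $CL\sqrt N$. With $\mathcal P_s=\mathbb E[\,\cdot\mid\mathcal F_s]-\mathbb E[\,\cdot\mid\mathcal F_{s-1}]$, write
$$Y_t=\sum_{j=0}^{k-1}\mathcal P_{t-j}Y_t+H(S_{t-k}),\qquad H(z)=\mathbb E[g(z+S_k,\bar v_k)\bar b_k].$$

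*Step 2: martingale terms.* Put $C_1=1+A'$. For $j<k$, both $Y_t$ and $Y_t^{[j]}$ vanish unless $|S_{t-k}|\le C_1L$. Moreover,
$$\|Y_t-Y_t^{[j]}\|\le CL\|\bar b_t-\bar b_t^{[j]}\|+C\big(|S_t-S_t^{[j]}|+\|\bar v_t-\bar v_t^{[j]}\|\big)\|\bar b_t\|.$$
Here $S_t-S_t^{[j]}$ is the difference of two steps. The right side is therefore independent of $S_{t-k}$ and has $L^2$ norm at most $C(L\theta_j+1)$.

For fixed $j$, the variables $\mathcal P_{t-j}Y_t=\mathbb E[Y_t-Y_t^{[j]}\mid\mathcal F_{t-j}]$ are orthogonal. By (A.2),
$$\Big\|\sum_t\mathcal P_{t-j}Y_t\Big\|_{L^2}\le C(L\theta_j+1)\sqrt N.$$
The sum of these bounds over $j<k$ is at most $CL\sqrt N$.

*Step 3: the remaining term.* The function $H$ vanishes for $|z|>C_1L$. By (i), Fubini's theorem and $\mathbb E\bar b_k=0$, we have $\int H=0$. Expanding both factors in martingale differences gives
$$\|H(z)\|\le\sum_{j<k}\|\mathcal P_{k-j}\,g(z+S_k,\bar v_k)\|_{L^2}\,\|\mathcal P_{k-j}\bar b_k\|_{L^2}\le C\sum_{j<k}\theta_j\le C.$$

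Let $|z|\le C_1L$ and $s>L^2$. Using $\int H=0$, (A.1) and $|q_*(x)-q_*(0)|\le C|x|^2$, we obtain
$$\begin{aligned}\|\mathbb EH(z+S_s)\|&=\Big\|\int H(x)\{q_s(x-z)-s^{-d/2}q_*(0)\}\,dx\Big\|\\ &\le C\Big(\frac L{\sqrt s}\Big)^d\Big(\frac{L^2}s+\frac1{\sqrt s}\Big)\le C\Big(\frac{L^3}{s^{3/2}}+\frac Ls\Big).\end{aligned}$$
For $s\le L^2$ we use $\|H\|\le C$. Therefore
$$\sum_{s=0}^T\sup_{|z|\le C_1L}\|\mathbb EH(z+S_s)\|\le C(L^2+L\log T)\le CL^2.$$
Expanding the square and applying the Markov property now yields
$$\mathbb E\Big\|\sum_{t=1}^{T-k}H(S_t)\Big\|^2\le CL^2\sum_{t=1}^T\mathbb E\|H(S_t)\|\le CL^2N.\qquad\square$$

## B Proofs

### B.1 Proofs of the results in Sections 4.1 and 4.2

In this subsection $n\ge T\to\infty$, so $\log T\le L$. All bounds are uniform over the relevant class. Let
$$w_t=\chi(\|x_t\|/\ell),\qquad R=\ell/(4M),\qquad B=\max_{t\le T}\big(|\eta_t|_{\rm Lip}+\|u_t\|\big).$$

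**Lemma B.1.** *With probability tending to one, $B^2\le2M^2L$ and the following hold for all $t\le T$.*

*(i) If $w_t+\hat w_t>0$, then $t$ is complete, $\|\hat x_t-x_t\|\le n^{-2/7}$, $\|x_t\|\le\ell+1$ and $|S_t|\le L$.*

*(ii) If $|S_t|\le R$, then $w_t=\hat w_t=1$.*

**Proof.** The bound on $B$ follows from Assumption 1(c) and a union bound. Let $n_{tj}$ and $\pi_{tj}$ be the count and the probability of bin $j$ at date $t$. Apply Bernstein's inequality conditionally on the latent process. With probability tending to one,
$$|n_{tj}-n\pi_{tj}|\le C\big(\sqrt{n\pi_{tj}\log n}+\log n\big)\quad\text{for all }t,j.$$
We work on these events and take $T$ large. Assumption 1(b) gives
$$|S_t|\le\|x_t\|+B,\qquad |x_t|_{\rm Lip}\le M\|x_t\|+(M+1)B. \tag{B.1}$$

Suppose that $t$ is complete. Then $n\pi_{tj}\ge n^{3/5}/2$ for every $j$, so
$$|\log\{n_{tj}/(n\pi_{tj})\}|\le Cn^{-3/10}\sqrt{\log n}.$$
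Since $m\pi_{tj}$ is a value of $p_t$ in bin $j$, we also have $\operatorname{osc}(x_t)\le\log n+2|x_t|_{\rm Lip}/m$. Combining this with (B.1) and $m\ge4M$ gives $|x_t|_{\rm Lip}\le C\log n$. Hence
$$\|\hat x_t-x_t\|\le Cn^{-3/10}\sqrt{\log n}+C(\log n)/m\le n^{-2/7}.$$

Suppose instead that $\|x_t\|\le\ell$. By (B.1), $\operatorname{osc}(x_t)\le L/40+(M+1)B\le(\log n)/20$. Thus $n\pi_{tj}\ge n^{37/60}/2$ for every $j$, and $t$ is complete.

These two facts and (B.1) prove (i). For (ii), note that $|S_t|\le R$ implies $\|x_t\|\le\ell/4+B\le\ell/2-1$. $\square$

**Proof of Theorem 4.1.** Define
$$C^\circ=\sum_tw_t\,x_t\otimes x_t,\qquad W=\sum_tw_t\,x_t\otimes u_t,$$
$$\Delta_1=\sum_t(\hat w_t\hat x_t-w_tx_t)\otimes u_t,\qquad \Delta_2=\sum_t\hat w_t\,\hat x_t\otimes f(x_t-\hat x_t).$$
Then
$$\hat C_y=f\hat C+W+\Delta_1+\Delta_2. \tag{B.2}$$
The map $x\mapsto\chi(\|x\|/\ell)x$ is 3-Lipschitz. By Lemma B.1, at most $V(L)=O_p(N)$ dates contribute to these sums. Therefore
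$$\|\hat C-C^\circ\|_{\rm op}+\|\Delta_1\|_{\rm op}+\|\Delta_2\|_{\rm op}=O_p(LNn^{-2/7})=o_p(\sqrt N), \tag{B.3}$$
where the last step uses $L\sqrt N\le C\{\log(en)\}^{3/2}n^{1/4}$.

We next bound the blocks of $\hat C$ and $W$. A unit vector $\phi\in\mathcal H^N$ satisfies $|\Phi^*\phi|\ge1$ and $\langle x_t,\phi\rangle^2\ge\frac12(S_t'\Phi^*\phi)^2-B^2$. Sum this inequality over the dates with $|S_t|\le R$. Lemmas A.1 and B.1, together with (B.3), give
$$\lambda_d[P^N\hat CP^N]\asymp_pL^2N. \tag{B.4}$$
Since $P^Sx_t=P^S\eta_t$ and $B^2V(L)=O_p(LN)$,
$$P^S\hat CP^S=O_p(LN),\qquad WP^S=O_p(LN). \tag{B.5}$$

For the cross terms, take
$$g(z,v)=\chi(\|\Phi z+\eta\|/\ell)\,\langle\Phi z+\eta,\phi\rangle,\qquad b(v)=(P^S\eta,u),$$
where $v=(\eta,u)$. Write $P^N\eta=\Phi z_0$. Because $\|\Phi z+\eta\|^2=\|\Phi(z+z_0)\|^2+\|P^S\eta\|^2$, the function $g$ is odd in $z+z_0$. Hence $\int g(z,v)\,dz=0$. The other conditions of Lemma A.2 are immediate. Letting $\phi$ run through an orthonormal basis of $\mathcal H^N$ gives
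$$P^S\hat CP^N=O_p(L\sqrt N),\qquad WP^N=O_p(L\sqrt N). \tag{B.6}$$

By the min–max principle, $\lambda_d[\hat C]\ge\lambda_d[P^N\hat CP^N]$ and $\lambda_{d+1}[\hat C]\le\|P^S\hat CP^S\|_{\rm op}$. With probability tending to one, $V(R)\le\sum_t\hat w_t\le V(L)$, so $\sum_t\hat w_t\asymp_pN$. Since $L\to\infty$, (B.4) and (B.5) imply $\mathbb P(\hat d=d)\to1$.

Let $\hat\phi$ be one of the $d$ leading unit eigenvectors of $\hat C$, with eigenvalue $\hat\lambda$. Then
$$(\hat\lambda I-P^S\hat CP^S)P^S\hat\phi=P^S\hat CP^N\hat\phi.$$
By (B.4)–(B.6), $\|P^S\hat\phi\|=O_p(r)$. On $\{\hat d=d\}$ we have $\|\hat P^N-P^N\|_{\rm HS}^2=2\|P^S\hat P^N\|_{\rm HS}^2$, which proves the claim for $\hat P^N$.

Finally, on the same event, (B.2) gives
$$\|\hat f^N-f\hat P^N\|_{\rm op}\le\frac{\|WP^N\|_{\rm op}+\|WP^S\|_{\rm op}\|P^S\hat P^N\|_{\rm op}+\|\Delta_1+\Delta_2\|_{\rm op}}{\lambda_d[\hat C]}=O_p(r).$$
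Since $f(\hat P^N-P^N)=O_p(r)$, the proof is complete. $\square$

**Proof of Theorem 4.2.** Put $\lambda=\tau/N=N^{-a/(2a+1)}$ and
$$D=L^2NP^N+N\Gamma+\tau P^S.$$

We first compare $\hat C+\tau I$ with $D$. Apply Lemma A.2 with $g(z,v)=L\chi(|z|/R)$ and $b(v)=P^S\eta\otimes P^S\eta-\Gamma$. This gives
$$\sum_t\chi(|S_t|/R)\,(P^S\eta_t\otimes P^S\eta_t-\Gamma)=O_p(\sqrt N).$$
By Lemma B.1, $w_t\ge\chi(|S_t|/R)$ for all $t$ with probability tending to one. Using (B.3) and $\sqrt N=o(\tau)$, we obtain
$$P^S(\hat C+\tau I)P^S\succeq V(R/2)\,\Gamma+(\tau/2)P^S$$
with probability tending to one.

By this bound, Lemma A.1 and (B.4), both diagonal blocks of $D^{-1/2}(\hat C+\tau I)D^{-1/2}$ are bounded away from zero in probability. By (B.6), the off-diagonal block is $O_p(\tau^{-1/2})$. Hence
$$(\hat C+\tau I)^{-1}\preceq O_p(1)\,D^{-1}. \tag{B.7}$$

From (B.2),
$$\|\hat f-f\|_{\rm HS}\le\tau^{-1/2}\big\|(W-\tau f+\Delta_1+\Delta_2)(\hat C+\tau I)^{-1/2}\big\|_{\rm HS}. \tag{B.8}$$
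We bound the four terms in turn.

*The term $\tau f$.* Assumptions 1(b) and 2(b) give $\|\tau fD^{-1/2}\|_{\rm HS}\le C\tau/\sqrt N=C\lambda\sqrt N$.

*The term $W$.* By (B.6), $\|WP^ND^{-1/2}\|_{\rm HS}=O_p(1)$. Assumption 2(a) gives
$$\mathbb E\|WP^SD^{-1/2}\|_{\rm HS}^2\le M^2\sum_t\mathbb E\big[w_t\|D^{-1/2}P^S\eta_t\|^2\big].$$
We use the notation of Lemma A.2. By (A.5), for $t>k$ we have $w_t\le1\{|S_{t-k}|\le C_1L\}$ outside an event of probability $CT^{-8}$. Using this indicator, and replacing $\eta_t$ by $\bar\eta_t$, costs $o(1)$ in the sum. The variable $\bar\eta_t$ is independent of $S_{t-k}$. Jensen's inequality and (A.2) therefore bound the sum by
$$C(k+N)\operatorname{tr}\{\Gamma(N\Gamma+\tau I)^{-1}\}+o(1)\le C\sum_j\min\{1,Mj^{-a}/\lambda\}+o(1)\le C\lambda^{-1/a}.$$

*The term $\Delta_1$.* Let $\zeta_t=\hat w_t\hat x_t-w_tx_t$. On the event of Lemma B.1, multiplying $\zeta_t$ by
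$$1\{\|\zeta_t\|\le3n^{-2/7},\ \|x_t\|\le\ell+1\}$$
does not change it. The truncated variable is a function of $x_t$ and the $U_{t,i}$. By Assumption 2(a), the truncated summands of $\Delta_1$ are orthogonal. Also,
$$\sum_t\mathbb P(\|x_t\|\le\ell+1)\le\mathbb EV(L)+T\,\mathbb P(\|\eta_1\|>L/2)\le CN.$$
Thus $\|\Delta_1\|_{\rm HS}^2=O_p(Nn^{-4/7})=o_p(1)$.

*The term $\Delta_2$.* Define $\mathbf X:\mathcal H\to\mathbb R^T$ by $\mathbf Xx=(\hat w_t^{1/2}\langle\hat x_t,x\rangle)_{t\le T}$. Then $\mathbf X^*\mathbf X=\hat C$, so $\|\mathbf X(\hat C+\tau I)^{-1/2}\|_{\rm op}\le1$. It follows that
$$\|\Delta_2(\hat C+\tau I)^{-1/2}\|_{\rm HS}^2\le\sum_t\hat w_t\|f(x_t-\hat x_t)\|^2=O_p(Nn^{-4/7})=o_p(1).$$

Since $\lambda^{-1/(2a)}=\lambda\sqrt N$, (B.7) and (B.8) give
$$\|\hat f-f\|_{\rm HS}=O_p(\tau^{-1/2}\lambda\sqrt N)=O_p(\sqrt\lambda).\qquad\square$$

### B.2 Proofs of the results in Section 4.3

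Let $s_0$ be a hidden point and let $M_\Phi=\max_{|z|=1}|\Phi z|_{\rm Lip}$. By compactness and homogeneity, there is $\beta\in(0,M_\Phi/4]$ such that
$$\max\Phi z-(\Phi z)(s_0)\ge4\beta|z|\quad\text{for all }z.$$
Define $J=\{s\in[0,1]:|s-s_0|\le\beta/M_\Phi\}$. Then $\Phi z\le\max\Phi z-3\beta|z|$ on $J$. Also, $\Phi z\ge\max\Phi z-\beta|z|$ on some interval of length $\beta/M_\Phi$. Consequently, for any constant $B_0\ge0$,
$$\|x_t-\Phi S_t\|_\infty\le B_0+\beta|S_t|/2\quad\Longrightarrow\quad\int_Jp_t\le2e^{2B_0-\beta|S_t|}. \tag{B.9}$$

The next lemma uses a minorization and splitting device familiar from Markov chain theory (Nummelin, 1978).

**Lemma B.2.** *Consider a family of models with the same walk $S_t$. Suppose that each satisfies the premise of (B.9) almost surely, for the same $\Phi$ and $B_0$. Given the latent process, let $\iota_t$ be independent Bernoulli variables with means*
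$$\alpha_t=\min\{1,\,2ne^{2B_0-\beta|S_t|}\}.$$
*Then the data, together with the $S_t$, can be generated from*
$$\mathcal O=\{S_t,\ y_t,\ x_t|_{J^c},\ \iota_t,\ \iota_tx_t\}_{t\le T}$$
*by a Markov kernel that is the same for all models in the family. Moreover, for $\nu\in\{0,2\}$ and all $n,T\ge1$,*
$$\mathbb E\sum_{t\le T}\iota_t(1+|S_t|)^\nu\le CL^\nu N. \tag{B.10}$$

**Proof.** Let $\bar p_t$ be $p_t$ conditioned on $J^c$. It is determined by $x_t|_{J^c}$. By (B.9),
$$p_t^{\otimes n}\ge\Big(1-\int_Jp_t\Big)^n\bar p_t^{\otimes n}\ge(1-\alpha_t)\,\bar p_t^{\otimes n}.$$
When $\iota_t=0$, generate the draws from $\bar p_t^{\otimes n}$. When $\iota_t=1$, generate them from the probability density $\{p_t^{\otimes n}-(1-\alpha_t)\bar p_t^{\otimes n}\}/\alpha_t$. This rule uses only $\mathcal O$ and gives the correct law conditionally on the latent process.

If $L=\sqrt T$, then $N=T$, and (B.10) follows from $\mathbb E|S_t|^2\le CT$. Otherwise $n\le e^L$. On the shell $(i-1)L\le|S_t|\le iL$, we then have $\alpha_t\le Ce^{-(\beta(i-1)-1)_+}$, because $L\ge1$. By (A.2), the expected number of visits to this shell is at most $Ci^dN$. Summing over $i\ge1$ proves (B.10). $\square$

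**Proof of Theorem 4.3.** Since $\psi\perp\phi$, the operators $I\pm\delta\phi\otimes\psi$ are mutual inverses. Hence $f_\delta(x_t^\delta)=f(x_t)$. Also,
$$x_t^\delta=\Phi S_t+\eta_t^0+(\xi_t+\delta\mu_t)\psi,\qquad \mu_t=\langle\Phi S_t+\eta_t^0,\phi\rangle,$$
where $|\mu_t|\le C(1+|S_t|)$. For a sufficiently small $\delta_0\le1$, Lemma B.2 applies to the pair of models.

Reveal $\{S_t,\eta_t^0,y_t,\iota_t\}_{t\le T}$, which has the same law in both models. The rest of $\mathcal O$ is equivalent to observing, at the dates with $\iota_t=1$, either $\xi_t$ or $\xi_t+\delta\mu_t$.

Finite Fisher information means that the square root of the density of $\xi_t$ has a square-integrable weak derivative. A shift by $\delta\mu_t$ therefore has squared Hellinger distance at most $C\delta^2\mu_t^2$. The squared Hellinger distance is subadditive over independent coordinates, and it dominates the squared total variation distance. Using (B.10), we obtain
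$$\operatorname{TV}^2(\mathbb P,\mathbb P_\delta)\le C\delta^2\,\mathbb E\sum_t\iota_t\mu_t^2\le C\delta^2L^2N.$$
This is (4).

The new nonstationary subspace is the orthogonal sum of $\operatorname{span}\{\phi+\delta\psi\}$ and $\mathcal H^N\cap\phi^\perp$. Hence
$$P_\delta^N\psi=\frac{\delta(\phi+\delta\psi)}{1+\delta^2},\qquad f_\delta^N(\psi)=\frac{\delta f(\phi)}{1+\delta^2}.$$
Since $P^N\psi=0$, (5) follows. $\square$

**Proof of Theorem 4.4.** Choose smooth orthonormal $\phi_1,\dots,\phi_d\in\mathcal H$ that vanish on $[0,1/2]$, and let $\Phi z=\sum_iz_i\phi_i$. Every nonzero element of $\mathcal H^N$ has a positive maximum. Thus $s_0=0$ is hidden, and $J=[0,j_0]$ with $j_0\le1/4$.

Choose a smooth unit vector $\psi\in\mathcal H$ supported in the interior of $J$, and a unit vector $e_1\in\mathcal H_y$. Let the $u_t$ be iid standard normal multiples of $e_1$. All sources of noise below are independent of each other and of the walk.

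*Long-run parameters.* Take $f=\phi_1\otimes e_1$ and $\eta_t=\xi_t\psi$, where the $\xi_t$ are iid with density $\cos^2(\pi s/2)$ on $[-1,1]$. Apply Theorem 4.3 with $\phi=\phi_1$ and $\delta=c_0r$, noting that $r\le1$. For small $c_0$, both models belong to $\mathcal M$ and their total variation distance is at most $1/2$. By (5), any estimator of either parameter has error at least $\delta/4$ with probability at least $1/4$ under one of the two models.

*The whole slope.* Let $K=\lceil N^{1/(2a+1)}\rceil$. Extend $\psi$ by zero and put $\psi_i(s)=\sqrt K\,\psi(Ks-(i-1)j_0)$ for $i\le K$. These functions are orthonormal in $\mathcal H^S$ and have disjoint supports in $J$. With iid random signs $\xi_{ti}$, and for $\sigma\in\{-1,1\}^K$, set
$$\eta_t=K^{-a/2}\sum_{i\le K}\xi_{ti}\psi_i,\qquad f_\sigma=\phi_1\otimes e_1+c_0K^{-(a+1)/2}\sum_{i\le K}\sigma_i\,\psi_i\otimes e_1.$$
Because $a\ge3$, we have $|\eta_t|_{\rm Lip}\le|\psi|_{\rm Lip}$. Also $\Gamma=K^{-a}\sum_i\psi_i\otimes\psi_i$, and $f_\sigma P^S=f_0\Gamma^{1/2}$ with $\|f_0\|_{\rm HS}=c_0$. All these models lie in $\mathcal M_a$, and Lemma B.2 applies with $B_0=|\psi|_{\rm Lip}$.

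Given $\{S_t,\iota_t\}_{t\le T}$, the dates in $\mathcal O$ are independent. If $\iota_t=0$, the law of the observation does not depend on $\sigma$, by symmetry of the signs. If $\iota_t=1$, changing one coordinate of $\sigma$ gives Kullback–Leibler divergence $2c_0^2K^{-2a-1}$. By (B.10), the total divergence between neighboring models is at most $Cc_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, under this condition, every estimator of $\sigma$ has expected Hamming loss at least $K/4$ for some $\sigma$. For that $\sigma$, the loss is at least $K/8$ with probability at least $1/8$. Now let $f_{\check\sigma}$ be the member of the family closest to $\check f$. Whenever $\check\sigma$ has Hamming loss at least $K/8$,
$$\|\check f-f_\sigma\|_{\rm op}\ge\tfrac12\|f_{\check\sigma}-f_\sigma\|_{\rm op}\ge c_0K^{-a/2}/\sqrt8\ge cN^{-a/(4a+2)}.\qquad\square$$

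**Proof of Corollary 4.1.** For $n\ge T$, part (i) follows from Theorems 4.1, 4.2 and 4.4. For $n<T$, apply the estimators to the first $n$ dates. This leaves $L$ unchanged for large $n$. By (3), it changes $N$ only by a bounded factor if $d\ge3$, or if $d=2$ and $n\ge T^\gamma$.

For part (ii), $N\le T$ gives $r\ge1/(L\sqrt T)$, so necessity follows from Theorem 4.4. If $\log n\ge c\sqrt T$, then $n\ge T$ eventually and $r\asymp T^{-1}$. Sufficiency follows from Theorem 4.1. $\square$

### B.3 Proofs of the results in Sections 4.4 and 4.5

**Proof of Theorem 4.5.** *The case $d\ge3$.* Use the first construction in the proof of Theorem 4.4, but with $u_t=0$ and $f=\sum_{i\le d}\phi_i\otimes e_i$ for orthonormal $e_i\in\mathcal H_y$. By (3), $L\sqrt N$ is bounded in $T$. For a small fixed $\delta$, Theorem 4.3 therefore gives two fixed models in $\mathcal M_b$ whose total variation distance is at most $1/2$ for every $T$. They differ in both $P^N$ and $f^N$, so consistent estimation is impossible.

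*The case $d\le2$.* Let $A=f\Phi$, which is injective. Then $\|y_t-AS_t\|\le B_1:=M^2+M$. Let $\hat e_1,\dots,\hat e_d$ be the leading orthonormal eigenvectors of
$$\sum_ty_t\otimes y_t=A\Big(\sum_tS_tS_t'\Big)A^*+O_p(T^{3/2}).$$
Lemma A.1 with $R=\sqrt T$ shows that the $d$th eigenvalue of the first term on the right is of order $T^2$ in probability. Thus $\sum_i\hat e_i\otimes\hat e_i$ converges in probability to the projection onto $\operatorname{ran}A$.

For integers $K\ge1$, define
$$\mathcal I_i(K)=\{t\le T:\|y_t-K\hat e_i\|\le\sqrt K\}.$$
Let $\hat K$ be the largest $K$ such that $\min_i\#\mathcal I_i(K)\ge e^{K^2}$. Pool the draws $X_{t,1}$ over $t\in\mathcal I_i(\hat K)$ into a histogram with $\hat K$ equal bins. Let $\hat\phi_i$ be its CLR transform divided by $\hat K$. If any of these quantities is undefined, set $\hat\phi_i=0$.

We claim that $\hat K\to_p\infty$. A mean-zero, finite-variance walk in dimension at most two is recurrent, and its recurrent points form the closed subgroup generated by the support of its steps (Chung and Fuchs, 1951). Since $G$ has a density, $S_t$ visits every open ball infinitely often.

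Fix $K$ with $\sqrt K\ge B_1+3$. Cover $\{y\in\operatorname{ran}A:\|y\|\le K\}$ by finitely many open unit balls in $\operatorname{ran}A$. With probability tending to one, $AS_t$ visits each of these balls at least $e^{K^2}$ times, and each $K\hat e_i$ lies within distance one of the covered set. On this event $\hat K\ge K$, which proves the claim.

For $t\in\mathcal I_i(\hat K)$ we have $|S_t-\hat KA^\dagger\hat e_i|\le C\hat K^{1/2}$. Hence
$$\|x_t-\hat K\Phi A^\dagger\hat e_i\|_\infty\le C\hat K^{1/2}. \tag{B.11}$$
Condition on the latent process, which determines $\hat K$ and the index sets. The pooled draws are then independent, and each bin has expected count at least $e^{\hat K^2-C\hat K}/\hat K$. By Chebyshev's inequality and a union bound, all counts are within a factor of two of their means with probability tending to one.

The function $\hat K\Phi A^\dagger\hat e_i$ varies by at most $C$ within a bin. Together with (B.11), this gives $\hat\phi_i=\Phi A^\dagger\hat e_i+o_p(1)$. Therefore
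$$\hat\Psi:=\sum_{i\le d}\hat e_i\otimes\hat\phi_i\to_p\Phi A^\dagger=(f^N)^\dagger.$$
The limit has rank $d$, and $\hat\Psi$ has rank at most $d$. Since the Moore–Penrose inverse is continuous at constant finite rank, $\hat\Psi^\dagger\to_pf^N$ and $\hat\Psi\hat\Psi^\dagger\to_pP^N$. $\square$

**Proof of Proposition 4.1.** Let $s(z)$ be the maximizer of $\Phi z$ and fix $\gamma\in(0,1/2)$. The gap
$$\Delta(z)=\max\Phi z-\max_{|s-s(z)|\ge\gamma}(\Phi z)(s)$$
is positively homogeneous and positive almost everywhere.

The Lipschitz property gives $\int_0^1e^{x_t-\max x_t}\ge1/(1+|x_t|_{\rm Lip})$, so $\max p_t\le1+|x_t|_{\rm Lip}$. Given the latent process, the probability that some draw at date $t$ is farther than $\gamma$ from $s(S_t)$ is therefore at most
$$n(1+|x_t|_{\rm Lip})\exp\{-\sqrt t\,\Delta(S_t/\sqrt t)+|\eta_t|_{\rm Lip}\}.$$
The laws of $S_t/\sqrt t$ are tight and have uniformly bounded densities. Hence $\Delta(S_t/\sqrt t)$ is bounded away from zero in probability, uniformly in $t$. Since $\log n=o(\sqrt T)$, the fraction of dates with such a draw is $o_p(1)$.

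At every date, $h^2\tilde x_t$ is the centered version of
$$s\mapsto h^2\log\Big\{\frac1n\sum_ie^{-(s-X_{t,i})^2/(2h^2)}\Big\},$$
which takes values in $[-1/2,0]$. If all draws are within $\gamma$ of $s(S_t)$, this function is uniformly within $\gamma$ of $-(s-s(S_t))^2/2$. Let $\bar x_t\in\mathcal Q$ be the centered version of that quadratic. Since $\gamma$ is arbitrary,
$$h^4\tilde C_\kappa=T^{-1}\sum_{t>\kappa}\bar x_{t-\kappa}\otimes\bar x_t+o_p(1).$$

The first term on the right is bounded and vanishes on $\mathcal Q^\perp$. Its norm is bounded away from zero, because all the $\bar x_t$ have the same nonzero inner product with the degree-two Legendre polynomial on $[0,1]$. Projecting the eigenvector equation for $\tilde\phi$ onto $\mathcal Q^\perp$ proves the result. $\square$

**Proof of Proposition 4.2.** The empirical quantile function at date $t$ is $\hat Q_t=Q_t\circ G_t$, where $G_t$ is the empirical quantile function of the $U_{t,i}$ and $G_t(0)=0$. By the Dvoretzky–Kiefer–Wolfowitz inequality,
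$$\max_{t\le T}\sup_s|G_t(s)-s|\le T^{-7/4}$$
with probability at least $1-2Te^{-2\sqrt T}$.

Let $\hat x_t$ be the CLR transform of the step function equal to $\hat Q_t(j/T)-\hat Q_t((j-1)/T)$ on the $j$th of $T$ equal cells. The mean value theorem gives, on the event above,
$$\max_t\|\hat x_t-x_t\|\le C\big(T^{-1}\max_t|x_t|_{\rm Lip}+T^{-3/4}\big)=O_p(T^{-1/2}).$$

Use these curves in Section 4.1, with every date declared complete, $L=\sqrt T$ and $N=T$. Lemma B.1 then holds with $O_p(T^{-1/2})$ in place of $n^{-2/7}$. The left side of (B.3) becomes $O_p(LNT^{-1/2})=O_p(L\sqrt N)$. This bound suffices for (B.4)–(B.6) and for the remainder of the proof of Theorem 4.1. The resulting rate is $1/(L\sqrt N)=T^{-1}$. $\square$
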